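\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\bm{\epsilon}}

\title{An Elementary Proof of the Limit Law for the Maximum Interpoint Distance under Short-Range Toeplitz Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M_n$ be the largest Euclidean distance among $n$ independent copies of $\bm\mu+\mathbf{R}^{1/2}\eps\in\mathbb{R}^p$, where $\mathbf{R}=(r_{|i-j|})$ is a Toeplitz correlation matrix and $\eps$ has i.i.d.\ standardized sub-gaussian components with fourth moment less than $5$. Yan and Feng derived a Gumbel limit for the normalized $M_n^2$ from a high dimensional central limit theorem for mixing sequences and the Chen--Stein method. We give a short proof that uses neither. Deleting the entries of $\mathbf{R}$ outside its diagonal blocks turns every squared distance into an i.i.d.\ sum, and the only limit theorem we then quote is the one-dimensional Berry--Esseen inequality. The proof works whenever $\sum_k\sqrt{k}\,|r_k|$ is bounded and $(\log n)^6=o(p)$. Both conditions follow from those of Yan and Feng.
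\end{abstract}

\section{Introduction}

Let $\bm X_1,\dots,\bm X_n$ be i.i.d.\ random vectors in $\mathbb{R}^p$, where $p=p_n$, and let $|\cdot|$ denote the Euclidean norm. We study the diameter of the sample,
\begin{equation}
M_n=\max_{1\le i<j\le n}|\bm X_i-\bm X_j|.
\end{equation}

For fixed $p$, the limit law of $M_n$ depends on the tail and the shape of the population. \citet{MR} found a Gumbel limit for the spherical normal law. \citet{HKl} treated symmetric Kotz laws, \citet{JJ} more general spherically symmetric laws, and \citet{DFS} elliptical laws.

When $p$ grows with $n$, each squared distance is a long sum and is close to normal. For i.i.d.\ standardized components with fourth moment $\kappa_4$, \citet{TLX} and \citet{HK} obtained a Gumbel limit by combining moderate deviations with Poisson approximation. They assume moment and growth conditions, and do not cover $\kappa_4>5$. \citet{HJPQ} removed the bound on $\kappa_4$, again for i.i.d.\ components. Dependent components were studied by \citet{YF} in the model
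\begin{equation}\label{model}
\bm X_i=\bm\mu+\mathbf{R}^{1/2}\eps_i,\qquad \mathbf{R}=(r_{|k-l|})_{p\times p},\qquad r_0=1,
\end{equation}
where $\eps_i$ has i.i.d.\ sub-gaussian components with $\kappa_4<5$. They regard the $\binom n2$ squared distances as the coordinates of a sum of $p$ mixing random vectors. This sum is replaced by a Gaussian vector through the high dimensional central limit theorem for dependent data of \citet{CCW}. The maximum of that vector is then handled by the Chen--Stein bound of \citet{AGG}.

In this paper we prove both theorems of \citet{YF} without these two tools and without mixing. We start from the identity
\[
|\bm X_i-\bm X_j|^2=(\eps_i-\eps_j)^T\mathbf{R}\,(\eps_i-\eps_j).
\]
On the right, the square root of $\mathbf R$ is gone and the coordinates are independent. Keep about $\sqrt p$ diagonal blocks of $\mathbf R$, each of size about $\sqrt p$, and delete all other entries. The blocks are equal and act on disjoint sets of coordinates, so what remains is exactly a sum of i.i.d.\ variables. A union bound shows that the deleted part is negligible. The limit law then follows from two applications of a tail estimate for a real i.i.d.\ sum. The Gaussian case needs no separate argument, and the hypotheses can be weakened to (A1)--(A2) below.

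Our contribution is this reduction; the techniques around it are classical. Blocking goes back to Bernstein, and approximation by finitely dependent sums is a standard route to central limit theorems for Toeplitz forms \citep[see][Section 8.3]{GT}. After the reduction we follow the plan used for i.i.d.\ components by \citet{TLX} and \citet{HK}. The latter also remark that this plan extends to locally dependent components through a moderate deviation theorem for dependent sums. As in \citet{YF}, we bound the probability of two exceedances by the tail of a sum.

\section{Main results}

We work in model \eqref{model}, with $\mathbf R$ positive semidefinite. The numbers $r_k$ may have either sign and may depend on $n$. The components $\epsilon_{ik}$ of $\eps_1,\dots,\eps_n$ are i.i.d.\ with a fixed law that has mean $0$, variance $1$ and fourth moment $\kappa_4$. This law is sub-gaussian, that is, $\E e^{c\epsilon_{11}^2}<\infty$ for some $c>0$.

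\begin{definition}
Write $\bm X_1=(x_1,\dots,x_p)^T$. Its $\rho$-mixing coefficient $\rho_n(k)$ is the supremum of $|\mathrm{corr}(f,g)|$ over all $t$ and all square integrable $f=f(x_1,\dots,x_t)$ and $g=g(x_{t+k},\dots,x_p)$.
\end{definition}

The conditions of \citet{YF} are as follows, for constants $K_1>1$ and $K_2,\gamma>0$.
\begin{itemize}
\item[(C1)] The sequence $x_1,\dots,x_p$ is stationary, and $\rho_n(k)\le K_1\exp(-K_2k^\gamma)$ for $k\ge1$.
\item[(C2)] $(\log n)^\nu=o(p^{1/9})$, where $\nu=\max\{(2+4\gamma)/(3\gamma),\,7/3\}$.
\end{itemize}
We use only two consequences of them.
\begin{itemize}
\item[(A1)] $\sum_{k=1}^{p-1}\sqrt{k}\,|r_k|\le K$ for a constant $K$ that does not depend on $n$.
\item[(A2)] $(\log n)^6=o(p)$.
\end{itemize}

\begin{remark}
Condition (C1) implies (A1), because $|r_k|=|\mathrm{corr}(x_1,x_{1+k})|\le\rho_n(k)$. Since $\nu\ge7/3$, Condition (C2) gives $(\log n)^{21}=o(p)$, and hence (A2).
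\end{remark}

\begin{remark}
Condition (A1) concerns $\mathbf R$ alone. It holds for $r_k=r^k$ with fixed $|r|<1$, and for matrices of fixed bandwidth. It also holds for $r_k=(1+k)^{-2}$, where (C1) fails.
\end{remark}

Let $\xi$ have the Gumbel distribution function
\[
F_\xi(x)=\exp\Big(-\frac{1}{4\sqrt{2\pi}}\,e^{-x/2}\Big),\qquad x\in\mathbb R,
\]
and put $\mu_n=2\sqrt{\log n}-\log\log n/(4\sqrt{\log n})$. For $1\le m\le p$, let $\mathbf R_m$ be the upper left $m\times m$ corner of $\mathbf R$, and set
\begin{equation}\label{ab}
a_m=\frac8m\tr(\mathbf R_m^2)=8+16\sum_{d=1}^{m-1}\Big(1-\frac dm\Big)r_d^2,\qquad b_m=a_m+2(\kappa_4-3).
\end{equation}
We begin with the normal population.

\begin{theorem}\label{th1}
Let $\bm X_1,\dots,\bm X_n$ be i.i.d.\ $N(\bm\mu,\mathbf R)$. Under (A1)--(A2), and in particular under (C1)--(C2), as $n\to\infty$,
\[
4\sqrt{\log n}\left(\frac{M_n^2-2p}{\sqrt{pa_p}}-\mu_n\right)\xrightarrow{d}\xi .
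\]
\end{theorem}

For a sub-gaussian population only the scale changes.

\begin{theorem}\label{th2}
Let $\bm X_1,\dots,\bm X_n$ follow \eqref{model}, with sub-gaussian $\epsilon_{ik}$ as above and $\kappa_4<5$. Under (A1)--(A2), and in particular under (C1)--(C2), as $n\to\infty$,
\begin{equation}\label{main}
4\sqrt{\log n}\left(\frac{M_n^2-2p}{\sqrt{pb_p}}-\mu_n\right)\xrightarrow{d}\xi .
\end{equation}
\end{theorem}

The constant $b_p$ is the same as that of \citet{YF}, who write it as
\[
p^{-1}\Big(8\big\|(\mathbf T^2)^{\odot2}\big\|+2(\kappa_4-3)\big\|(\mathbf T^{\odot2})^2\big\|\Big).
\]
Here $\mathbf T=(t_{ij})=\mathbf R^{1/2}$, the superscript $\odot2$ squares each entry, and $\|\cdot\|$ sums the absolute values of the entries. The first norm equals $\tr(\mathbf R^2)$. The second equals $\sum_k(\sum_it_{ik}^2)(\sum_jt_{kj}^2)=p$, because $\mathbf T$ is symmetric and $\mathbf T^2$ has unit diagonal.

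\section{Proof of main result}

Below, $C$ denotes constants that do not depend on $n$. Let $m=\lfloor\sqrt p\rfloor$, so that $0\le p-m^2\le2m$ and, by (A2), $(\log n)^3=o(m)$. For $l=1,\dots,m$, the $l$th block is $\{(l-1)m+1,\dots,lm\}$, and $\eps_i^{(l)}\in\mathbb R^m$ is the restriction of $\eps_i$ to it. Define
\[
D_{ij}=|\bm X_i-\bm X_j|^2-2p,\qquad
Y_{ij}^{(l)}=\big(\eps_i^{(l)}-\eps_j^{(l)}\big)^T\mathbf R_m\big(\eps_i^{(l)}-\eps_j^{(l)}\big)-2m,\qquad
S_{ij}=\sum_{l=1}^mY_{ij}^{(l)}.
\]
Then $M_n^2-2p=\max_{i<j}D_{ij}$, and the arrays $(Y_{ij}^{(l)})_{i<j}$, $l=1,\dots,m$, are centered and i.i.d.

We use the norm $\|Z\|_{\psi_1}=\inf\{B>0:\E e^{|Z|/B}\le2\}$. By Markov's inequality, $\|Z\|_{\psi_1}\le B$ implies $\PP(|Z|>Bu)\le2e^{-u}$. We also use the Berry--Esseen inequality \citep[Section XVI.5]{Feller}: for i.i.d.\ $\zeta_1,\dots,\zeta_m$ with mean $0$ and variance $1$,
\[
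\sup_v\big|\PP(\zeta_1+\dots+\zeta_m\le v\sqrt m)-\Phi(v)\big|\le3\,\E|\zeta_1|^3/\sqrt m ,
\]
where $\Phi$ is the standard normal distribution function.

We need three standard lemmas, and we prove each of them. The first is a form of Bernstein's inequality. The second is the tail estimate of \citet{Cramer} for a law that may vary with $n$, proved by his change of measure \citep[compare][Section XVI.7]{Feller}. The third is a weak form of the Poisson approximations of \citet{SB} and \citet{AGG}, for which the familiar device of adding one event at a time is enough.

\begin{lemma}\label{lag}
Let $z_1,z_2,\dots$ be i.i.d.\ and sub-gaussian. For every integer $d\ge0$ and every finite set $J$ of indices,
\[
\Big\|\sum_{k\in J}(z_kz_{k+d}-\E z_kz_{k+d})\Big\|_{\psi_1}\le C\sqrt{\#J},
\]
where $C$ depends only on the law of $z_1$.
\end{lemma}

\begin{proof}
Let $Z$ be $z_1^2-\E z_1^2$ or $z_1z_2-\E z_1z_2$. It is centered and its moment generating function is finite near $0$, so $\E e^{hZ}\le e^{Ch^2}$ for small $|h|$. A sum $V$ of $N\ge1$ independent copies of $Z$ therefore satisfies $\E e^{c|V|/\sqrt N}\le2e^{Cc^2}\le4$ for a small fixed $c>0$. By Jensen's inequality, $\|V\|_{\psi_1}\le2\sqrt N/c$. This settles $d=0$. For $d\ge1$, split $J$ in two according to the parity of $\lfloor k/d\rfloor$. Within each part the pairs $\{k,k+d\}$ are disjoint, so each part gives a sum of the form $V$.
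\end{proof}

\begin{lemma}\label{tail}
For each $n$, let $Z_1,\dots,Z_m$ be i.i.d.\ with mean $0$, variance $1$ and $\|Z_1\|_{\psi_1}\le C$. If $s=s_n\to\infty$ and $s^6=o(m)$, then
\[
\PP\big(Z_1+\dots+Z_m>s\sqrt m\big)=(1+o(1))\,\frac{e^{-s^2/2}}{s\sqrt{2\pi}} .
\]
\end{lemma}

\begin{proof}
Put $h=s/\sqrt m\to0$ and $V=m^{-1/2}\sum_lZ_l-s$. For large $n$, $\E|Z_1|^3e^{h|Z_1|}$ is bounded, so Taylor's formula gives
\[
\varphi:=\E e^{hZ_1}=1+h^2/2+O(h^3),\qquad \E Z_1e^{hZ_1}=h+O(h^2),\qquad \E Z_1^2e^{hZ_1}=1+O(h).
\]
Define the probability measure $d\QQ=\varphi^{-m}e^{h\sum_lZ_l}\,d\PP=\varphi^{-m}e^{s^2+sV}d\PP$. Under $\QQ$ the $Z_l$ are i.i.d.\ with mean $h+O(h^2)$, variance $1+O(h)$ and bounded third absolute moment. Thus $V$ has mean $O(s^2/\sqrt m)$ and variance $1+O(s/\sqrt m)$, and the Berry--Esseen inequality yields
\[
\sup_v|\QQ(V\le v)-\Phi(v)|=O(s^2/\sqrt m)=o(1/s).
\]
Since $\varphi^m=\exp\{s^2/2+O(s^3/\sqrt m)\}=e^{s^2/2+o(1)}$, we obtain
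\begin{align*}
\PP(V>0)&=\varphi^me^{-s^2}\,\E_\QQ\big[e^{-sV}\mathbf 1_{\{V>0\}}\big]
=\varphi^me^{-s^2}\int_0^\infty e^{-u}\,\QQ(0<V\le u/s)\,du\\
&=\frac{e^{-s^2/2+o(1)}}{s}\Big(\int_0^\infty e^{-u}\,s\{\Phi(u/s)-\Phi(0)\}\,du+o(1)\Big).
\end{align*}
By dominated convergence, the last integral tends to $\int_0^\infty ue^{-u}\,du/\sqrt{2\pi}=1/\sqrt{2\pi}$.
\end{proof}

\begin{lemma}\label{void}
For $1\le i<j\le n$, let $A_{ij}$ be an event of probability $q$ determined by $(\eps_i,\eps_j)$. Suppose that any two of these events that share exactly one index occur together with probability at most $q'$. Then, with $N=\binom n2$,
\[
\big|\PP(\text{no }A_{ij}\text{ occurs})-(1-q)^N\big|\le n^3(q'+q^2).
\]
\end{lemma}

\begin{proof}
List the events as $A_1,\dots,A_N$. Let $B_k$ be the event that none of the first $k$ occurs, so $\PP(B_0)=1$. Fix $k$, and let $B\supset B_{k-1}$ be the event that none occurs among those of $A_1,\dots,A_{k-1}$ that share no index with $A_k$. By independence, $\PP(A_k\cap B)=q\PP(B)$. Hence
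\[
\PP(B_k)-(1-q)\PP(B_{k-1})=q\PP(B_{k-1})-\PP(A_k\cap B_{k-1})
=\PP\big(A_k\cap(B\setminus B_{k-1})\big)-q\PP(B\setminus B_{k-1}).
\]
On $B\setminus B_{k-1}$, one of the fewer than $2n$ events that share exactly one index with $A_k$ occurs. So the right side is at most $2n(q'+q^2)$ in absolute value. Multiply by $(1-q)^{N-k}$ and sum over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

A normal sample has the law of \eqref{model} with standard normal $\epsilon_{ik}$. Then $\kappa_4=3$ and $b_p=a_p$, so this is a case of Theorem \ref{th2}, which we prove next. \qed

\subsection{Proof of Theorem \ref{th2}}

\noindent\textbf{Step 1: the covariance structure of one block.}
We drop the superscript $(l)$ in this step. Write $Y_{ij}=U_i+U_j-2W_{ij}$, where $U_i=\eps_i^T\mathbf R_m\eps_i-m$ and $W_{ij}=\eps_i^T\mathbf R_m\eps_j$. Because the $\eps_i$ are independent and centered, $U_1,U_2,U_3,W_{12},W_{13}$ are uncorrelated. Moreover,
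\[
\Var W_{12}=\tr(\mathbf R_m^2)=\frac{ma_m}8,\qquad
\Var U_1=(\kappa_4-1)m+2\{\tr(\mathbf R_m^2)-m\}=m\Big(\frac{b_m}2-\frac{a_m}4\Big).
\]
Thus $\Var Y_{12}=mb_m$ and $\mathrm{Cov}(Y_{12},Y_{13})=\Var U_1$. Since $a_m\ge8$ and $1\le\kappa_4<5$, we have $b_m\ge4$ and
\begin{equation}\label{corr}
0\le\theta:=\mathrm{corr}(Y_{12},Y_{13})=\frac12-\frac{a_m}{4b_m}\le\theta_0:=\frac12-\frac1{\max\{4,\kappa_4+1\}}<\frac13 .
\end{equation}
By \eqref{ab} and (A1), $0\le b_p-b_m\le16m^{-1}\sum_{d<p}d\,r_d^2\le16K^2/m$. Therefore
\begin{equation}\label{scale}
\frac{pb_p}{m^2b_m}=1+O(1/m).
\end{equation}

\medskip
\noindent\textbf{Step 2: replace $D_{ij}$ by $S_{ij}$.}
Fix $i<j$. Put $z_k=\epsilon_{ik}-\epsilon_{jk}$, $w_0=1$ and $w_d=2r_d$ for $d\ge1$. The $z_k$ are i.i.d.\ and sub-gaussian, and
\[
D_{ij}=\sum_{d=0}^{p-1}w_d\sum_{k=1}^{p-d}(z_kz_{k+d}-\E z_kz_{k+d}).
\]
The terms for which $k$ and $k+d$ both lie in block $l$ add up to $Y_{ij}^{(l)}$. For a given $d$, each block contains $(m-d)_+\le m$ terms. The number left over for $D_{ij}-S_{ij}$ is at most $p-m(m-d)\le(d+2)m$. Lemma \ref{lag}, the triangle inequality and (A1) now give
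\begin{equation}\label{psi}
\|Y_{ij}^{(l)}\|_{\psi_1}+\|D_{ij}-S_{ij}\|_{\psi_1}\le C\sqrt m\sum_{d=0}^{p-1}\sqrt{d+2}\,|w_d|\le C_1\sqrt m
\end{equation}
for a constant $C_1$. By a union bound, $\max_{i<j}|D_{ij}-S_{ij}|\le3C_1\sqrt m\log n$ with probability at least $1-1/n$. On this event, replacing $M_n^2-2p$ by $\max_{i<j}S_{ij}$ changes the left side of \eqref{main} by at most $C\{(\log n)^3/m\}^{1/2}\to0$. So it suffices to show, for each fixed $x\in\mathbb R$, that
\begin{equation}\label{goal}
\PP\Big(\max_{i<j}S_{ij}\le t\Big)\to F_\xi(x),\qquad\text{where } t=\sqrt{pb_p}\,\Big(\mu_n+\frac{x}{4\sqrt{\log n}}\Big).
\end{equation}

\medskip
\noindent\textbf{Step 3: the maximum of the $S_{ij}$.}
Let $s=t/(m\sqrt{b_m})$. By \eqref{scale},
\[
s^2=4\log n-\log\log n+x+o(1),
\]
so $s\to\infty$ and $s^6=o(m)$. By Step 1 and \eqref{psi}, Lemma \ref{tail} applies to $Z_l=Y_{12}^{(l)}/\sqrt{mb_m}$. With $q=\PP(S_{12}>t)$ and $N=\binom n2$, it gives
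\[
Nq=(1+o(1))\,\frac{n^2}{2}\cdot\frac{e^{-s^2/2}}{s\sqrt{2\pi}}\longrightarrow\frac{e^{-x/2}}{4\sqrt{2\pi}} .
\]
The lemma also applies to $Z_l=(Y_{12}^{(l)}+Y_{13}^{(l)})/\sqrt{2(1+\theta)mb_m}$, at the level $s\sqrt{2/(1+\theta)}\in[s,2s]$. For large $n$, it gives
\[
q':=\PP(S_{12}>t,\ S_{13}>t)\le\PP(S_{12}+S_{13}>2t)\le e^{-s^2/(1+\theta)}\le n^{-4/(1+\theta_0)+o(1)}=o(n^{-3}),
\]
where the last two steps use \eqref{corr}. Every $S_{ij}$ is the same symmetric function of $(\eps_i,\eps_j)$, so Lemma \ref{void} applies to $A_{ij}=\{S_{ij}>t\}$ with these $q$ and $q'$. Its error $n^3(q'+q^2)$ tends to $0$, and $(1-q)^N\to F_\xi(x)$. This proves \eqref{goal}, and with it the theorem. \qed

\end{document}
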